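# Distributed Block Coordinate Descent on a Ring: The Sharp Step-Length Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ring implementation of distributed block coordinate descent is analyzed for a convex quadratic function with degree of separability $\omega\ge3$ and an arbitrary convex block separable regularizer. Each of $C$ computers updates a fraction $p$ of its blocks per iteration. The threshold above which the step-length parameter is always safe is shown to be $\kappa pC+O(1+p\omega)$, where $\kappa=\frac{\omega-1}{\pi\omega}\cot\frac{\pi}{2\omega-2}$. Complexity bounds and an exact stability criterion are given. The parameter of the synchronous method can cause divergence on nine computers, on a problem which steps nine times longer solve.

## 1 Introduction

When the data of an optimization problem are spread over a cluster, communication often takes longer than computation. Mareček, Richtárik and Takáč [1] consider the problem

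$$\min_{x\in\mathbf R^N}\,[F(x):=f(x)+\Omega(x)],\tag{1}$$

with $n$ blocks of variables divided among $C$ computers. In every iteration each computer updates $\tau$ of its $s=n/C$ blocks, with step length $1/\beta$. For the synchronous method they prove that

$$\beta_{\rm sync}=1+\frac{(\xi-1)(\tau-1)}{\max\{1,s-1\}}+(C-1)\frac{\xi\tau}{s}$$

is safe. Here $\xi\in[\omega/C,\omega]$ is the largest number of blocks that one summand of $f$ has on one computer.

The faster implementation in their 3 TB experiment is a different algorithm, called Asynchronous StreamLined (ASL). In it, updates travel around a directed ring at one hop per iteration. ASL is not analyzed in [1], nor in [2], where it also appears. We ask: *which $\beta$ does the ring need?* We answer this for quadratic $f$, which covers both implementations in [1], sparse least squares and the SVM dual.

### 1.1 Contributions

Let $p:=\tau/s$ and

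$$\kappa:=\frac{\omega-1}{\pi\omega}\cot\frac{\pi}{2\omega-2},\qquad \beta_0:=\kappa pC+p\omega+\frac92 .\tag{2}$$

For large $\omega$ we have $\kappa\sim2\omega/\pi^2$.

1. **Iteration complexity.** For every $\beta>\beta_0$ and every balanced partition, ASL needs $O(1/\epsilon)$ iterations on bounded domains and $O(\log(1/\epsilon))$ under quadratic growth (Theorem 8).

2. **Sharpness.** The worst-case threshold lies between $\kappa pC-3p\omega$ and $\beta_0$ (Theorem 11). Thus $\kappa$ is the exact constant for every $\omega\ge3$, and the remaining uncertainty is only of order $\beta_{\rm sync}$.

3. **Exact criterion.** If $\Omega=0$ and each computer's own part of the Hessian is the identity, stability of the expected iterates is equivalent to positive definiteness of $C$ explicit matrices (Theorem 9).

4. **Shorter steps can be less safe.** The set of convergent $\beta$ can be disconnected, with $\beta_{\rm sync}$ in the gap (Section 7).

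### 1.2 Related work

**Synchronous methods.** Safe step lengths follow from expected separable overapproximation (ESO) inequalities. These were introduced in [3] and extended to distributed samplings in [1, 2, 4]. They do not account for delays.

**Asynchronous methods.** For composite problems in shared memory, Liu and Wright [5] obtain linear speed-up with $O(n^{1/4})$ overlapping updates. Cheung, Cole and Tao [6] reach at best $O(\sqrt n)$, which is tight in terms of their Lipschitz parameters. On the ring about $C^2\tau$ updates are in transit, and we allow $C^2\tau=O(n/\omega)$ with $\beta=O(1)$.

The closest work is that of Carson and Ma [8], who extend the results of Avron, Druinsky and Gupta [7] on linear systems ($\Omega=0$) to distributed memory. Their sampling differs from ours. With $C^2\tau$ delayed updates, their sufficient condition reads $\beta>\frac12+\sqrt{\Gamma pC}+\Gamma pC$, where $\Gamma$ is the largest absolute row sum of the couplings between computers. On the example of Theorem 10, $\Gamma=\omega-1\ge\frac{\pi^2}{2}\kappa$. In general, $\Gamma$ is not bounded in terms of $\omega$. We know of no earlier sharp threshold for ASL.

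**Borrowed tools.** Our upper bound follows the idea of Popov's criterion [9] and uses Willems' construction of a storage function [10]; see [11] for such methods in optimization. The progress measure $W_k$ below appears in [6], and the splitting of updates into mean and noise appears in [8]. Shifting each computer's clock is known as retiming [12]. The constant $\pi^2/2$ is the classical stability limit for a scalar equation with uniformly distributed delay [13]. Theorem 9 is a ring analogue of the Ostrowski–Reich theorem [14].

## 2 Notation and assumptions

**Blocks.** We write $x^{(i)}$ for block $i$ of $x$, and $x_{[S]}$ for $x$ with the blocks outside $S$ set to zero. Block $i$ belongs to computer $c(i)\in\{1,\dots,C\}$. Norms are Euclidean, and the blocks are scaled so that the block Lipschitz constants equal one. Throughout, $C\ge2$ and $3\le\omega\le n$. Constants hidden in $O(\cdot)$ are absolute.

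**Assumption.** We have $f(x)=\frac12\langle Hx,x\rangle-\langle b,x\rangle$ with $H=\sum_JH_J$ and $H_{ii}\preceq I$. Each $H_J\succeq0$ is supported on the blocks $J\times J$, with $|J|\le\omega$. The function $\Omega(x)=\sum_i\Omega_i(x^{(i)})$ is proper, closed and convex. Problem (1) has optimal value $F^*$ and a nonempty solution set $X^*$.

**Matrices.** Write $H=D+L+L^T$, where $D$ keeps the blocks $H_{ij}$ with $c(i)=c(j)$, and $L$ keeps those with $c(i)>c(j)$. For $K\in\mathbf C^{n\times n}$, let $K\circ H$ have blocks $K_{ij}H_{ij}$. Let $T_q$ be the $q\times q$ matrix with ones strictly below the diagonal and zeros elsewhere.

**Lemma 1.** *(i) If all $|K_{ij}|\le1$, then $\|K\circ H\|\le\omega$. In particular, $H\preceq\omega I$ and $0\preceq D\preceq\omega I$.*

*(ii) If $K$ is Hermitian, $m\ge0$, and all $\omega\times\omega$ principal submatrices of $K$ are $\preceq mI$, then $K\circ H\preceq mI$.*

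*Proof.* Put $x_{J,i}=\|H_J^{1/2}x_{[\{i\}]}\|$, so that $\sum_{J,i}x_{J,i}^2\le\|x\|^2$. By Cauchy–Schwarz,
$$|y^*(K\circ H)x|\le\sum_J\Big(\sum_{i\in J}x_{J,i}\Big)\Big(\sum_{i\in J}y_{J,i}\Big)\le\omega\|x\|\|y\|.$$
For (ii), the Schur product theorem gives $(mI-K)\circ H_J\succeq0$. Sum over $J$ and use $H_{ii}\preceq I$. ∎

**Lemma 2.** *For $t\in(0,\pi)$, the largest eigenvalue of $e^{\mathrm it}T_q+e^{-\mathrm it}T_q^T$ is*
$$k_q(t):=\sin t\cot(t/q)-\cos t=\frac{\sin(t-t/q)}{\sin(t/q)}\ge0 .$$

*Proof.* Let $\psi_j=(t+j\pi)/q\in(0,\pi)$ for $0\le j<q$. Since $e^{2\mathrm iq\psi_j}=e^{2\mathrm it}$, the vector $(e^{2\mathrm ic\psi_j})_{c=1}^q$ is an eigenvector with eigenvalue $e^{\mathrm it}\sum_{u=1}^{q-1}e^{-2\mathrm iu\psi_j}=\sin t\cot\psi_j-\cos t$. These $q$ values decrease strictly in $j$. ∎

## 3 The ring method

**Communication.** In [1], computer $c$ keeps a copy $g^{(c)}$ of the residual. It computes its own change $\delta g_k^{(c)}$ and sends a message $\delta G_k^{(c)}$ to its successor. With computers numbered modulo $C$, the rules are
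$$\delta G_k^{(c)}=\delta G_{k-1}^{(c-1)}-\delta g_{k-C}^{(c)}+\delta g_k^{(c)},\qquad g_{k+1}^{(c)}=g_k^{(c)}+\delta g_k^{(c)}+\delta G_k^{(c-1)}-\delta g_{k-C+1}^{(c)} .$$
By induction, $\delta G_k^{(c)}=\sum_{u=0}^{C-1}\delta g_{k-u}^{(c-u)}$. Hence the owner of block $i$ sees block $j$ with delay
$$d_{ij}=\max\{0,\ ((c(i)-c(j))\bmod C)-1\}.$$
These delays satisfy $d_{il}\le d_{ij}+d_{jl}+1$. ASL is therefore the following method.

> **Algorithm 1 (ASL).** Choose $x_0\in\operatorname{dom}\Omega$ and put $x_k=x_0$ for $k<0$. For $k=0,1,\dots$:
> 1. Each computer $c$ draws, independently and uniformly, a set $Z_k^{(c)}$ of $\tau$ of its blocks. Let $Z_k=\bigcup_cZ_k^{(c)}$.
> 2. $v_k^{(i)}=\sum_jH_{ij}x^{(j)}_{k-d_{ij}}-b^{(i)}$.
> 3. $h_k^{(i)}=\arg\min_h\{\langle v_k^{(i)},h\rangle+\frac\beta2\|h\|^2+\Omega_i(x_k^{(i)}+h)\}$.
> 4. $x_{k+1}=x_k+(h_k)_{[Z_k]}$.

Steps 2 and 3 are executed only for $i\in Z_k$, but the analysis defines them for all $i$.

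**Delay operators.** Write $x_{k+1}-x_k=ph_k+e_k$, with $h_k=e_k=0$ for $k<0$. Let $H_d$ keep the blocks of $H$ with $d_{ij}=d$, and put
$$\mathcal H(z)=\sum_dz^dH_d,\qquad\mathcal E(z)=\sum_{d\ge1}(z+\dots+z^d)H_d .$$
These act on sequences, with $z$ as the backward shift. Then
$$v_{k+1}-v_k=(\mathcal H(ph+e))_k,\qquad r_k:=\nabla f(x_k)-v_k=(\mathcal E(ph+e))_k.\tag{3}$$

Every round trip between two computers has exactly $C$ hops. This is the special feature of the ring, and it gives
$$z\mathcal H(z)=\Pi\,(zD+L+z^CL^T)\,\Pi^{-1},\qquad\Pi=\operatorname{diag}(z^{c(i)}I),\quad z\ne0.\tag{4}$$

**Sampling noise.** Let $a_k=\mathbf E\|h_k\|^2$ and $A_k=\sum_{l=1}^Ca_{k-l}$.

**Lemma 3.** *For all $k$:*

*(i) $\mathbf E\langle h_k,(\mathcal He)_k\rangle=\mathbf E\langle h_k,(\mathcal Ee)_k\rangle=0$;*

*(ii) $\mathbf E\langle He_k,e_k\rangle\le pa_k$ and $\sum_d\mathbf E\|H_de_k\|^2\le p\omega a_k$;*

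*(iii) $\mathbf E\|r_k\|^2\le2p\omega(1+p\omega C)A_k$.*

*Proof.* (i) By induction on $k$, using $d_{il}\le d_{ij}+d_{jl}+1$, the vector $h_k^{(i)}$ depends on $Z_u^{(c(j))}$ only for $u<k-d_{ij}$. Both expressions are sums of terms $\mathbf E\langle h_k^{(i)},H_{ij}e_u^{(j)}\rangle$ with $u\ge k-d_{ij}$. Here $e_u^{(j)}=(\mathbf 1_{j\in Z_u}-p)h_u^{(j)}$. The first factor has mean zero and is independent of $(h_k^{(i)},h_u^{(j)})$.

(ii) The covariance matrix $\Sigma$ of the indicators $\mathbf 1_{i\in Z_k}$ is block diagonal, with blocks $\frac{p(1-p)}{s-1}(sI-\mathbf 1\mathbf 1^T)\preceq pI$. (It is zero if $s=1$.) Lemma 1(ii) gives $\mathbf E\langle He_k,e_k\rangle=\mathbf E\langle(\Sigma\circ H)h_k,h_k\rangle\le pa_k$.

The parts of $e$ that belong to different iterations or different computers are uncorrelated. If $y$ is supported on one computer, the vectors $H_dy$ are disjointly supported pieces of $Hy$. Hence $\sum_d\mathbf E\|H_de_k\|^2=\mathbf E\|He_k\|^2\le\omega\mathbf E\langle He_k,e_k\rangle$.

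(iii) The coefficient of $z^l$ in $\mathcal E$, for $l\ge1$, is $\sum_{d\ge l}H_d$. Its norm is at most $\omega$, so $\mathbf E\|(\mathcal Eh)_k\|^2\le\omega^2CA_k$. The argument for (ii) gives $\mathbf E\|(\mathcal Ee)_k\|^2\le p\omega A_k$. Now use (3). ∎

## 4 A separable overapproximation along trajectories

An ESO bounds the interaction of updates within one iteration. We need an inequality which bounds it along a whole trajectory. Put $\nu=\omega-1$, $\psi=\pi/(2\nu)\le\pi/4$, and
$$\alpha:=\frac{\cot\psi+\omega\tan\psi}{\pi\omega}+\frac{2\nu}{\pi^2\omega},\qquad\lambda:=\alpha C-\frac12 .$$
The ratio $\kappa/\omega=\frac2{\pi^2}(\nu/\omega)^2\psi\cot\psi$ increases with $\omega$. We shall use the estimates
$$\frac\omega{15}\le\kappa\le\frac{2\nu}{\pi^2},\qquad\frac4{\pi^2}\le\alpha\le1,\qquad\alpha\omega\le8\kappa .\tag{5}$$
The lower bound on $\alpha$ follows from $\cot\psi+\tan\psi\ge1/\psi$ and $\nu\tan\psi\ge\pi/2$. The upper bound follows from $\cot\psi\le1/\psi$ and $\tan\psi\le1$. Finally, $\tan\psi\le2/\nu$ gives $\frac{\alpha\omega}\kappa=\frac\omega\nu(1+\omega\tan^2\psi)+\frac{2\omega}\pi\tan\psi\le6+\frac6\pi$. Note that $0<\lambda<C$.

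We begin with two auxiliary results.

**Lemma 4.** *For $t\in(0,\pi)$, $\ \big(\frac{\sin t}{2t}-\alpha\cos t\big)k_\omega(t)-\alpha\le\kappa$.*

*Proof.* Put $y=\nu t/\omega$ and $U(y)=\sin(t/\omega)/\sin t$. Then $k_\omega(t)\sin t=\sin y/U$ and $1+k_\omega(t)\cos t=\cos y/U$. The claim becomes
$$\Phi(y):=\kappa U(y)-\frac\nu{2\omega}\frac{\sin y}y+\alpha\cos y\ge0 .$$
At $y=\pi/2$ we have $U=\tan\psi$ and $U'/U=(\cot\psi+\omega\tan\psi)/\nu$. Hence $\Phi(\pi/2)=\Phi'(\pi/2)=0$. Next,
$$\frac{\Phi'(y)}{\sin y}=\kappa\,\frac{U'(y)}y\cdot\frac y{\sin y}+\frac\nu{2\omega}\cdot\frac{1-y\cot y}{y^2}-\alpha .$$
Euler's product gives $U=\frac1\omega\prod_{j\ge1,\ \omega\nmid j}(1-\frac{t^2}{\pi^2j^2})^{-1}$. Thus $U$ is a power series in $y^2$ with nonnegative coefficients, as are $y/\sin y$ and $1-y\cot y$. So $\Phi'(y)/\sin y$ is increasing, and $\Phi$ has its minimum at $\pi/2$. ∎

**Lemma 5.** *Let $t>0$, $0\le B\le1/(2t)$ and $w=(B\sin t-\alpha\cos t)e^{\mathrm it}$. Then $wL+\bar wL^T-\alpha D\preceq\kappa I$.*

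*Proof.* Fix a set $J$ of $\omega$ blocks. Let $K$ be the $J\times J$ matrix with entries $w$, $\bar w$ or $-\alpha$, according as $c(i)>c(j)$, $c(i)<c(j)$ or $c(i)=c(j)$. By Lemma 1(ii), it suffices to show $K\preceq\kappa I$.

Since $w$ is $\pi$-periodic in $t$ for fixed $B$, we may assume $t\le\pi$. If $t=\pi$, then $K=-\alpha\mathbf 1\mathbf 1^T\preceq0$. Otherwise write $w=re^{\mathrm it}$ with $r$ real. If $r<0$, then $t<\pi/2$ and $\bar w=|r|e^{\mathrm i(\pi-t)}$, with $|r|\le-\alpha\cos(\pi-t)$. Conjugation preserves the spectrum of $K$. We may therefore assume
$$w=re^{\mathrm it},\qquad0<t<\pi,\qquad0\le r\le B\sin t-\alpha\cos t,\qquad B=1/(2t).$$

Let $O_{ij}=1$ if $c(i)=c(j)$, and $O_{ij}=0$ otherwise. Write $K=K^0-(\alpha+r\cos t)O$. Order $J$ by computer, breaking ties in two opposite ways. This exhibits $K^0$ as the average of two permuted copies of $r(\cos t\,I+e^{\mathrm it}T_\omega+e^{-\mathrm it}T_\omega^T)$. By Lemma 2, $K^0\preceq r\sin t\cot(t/\omega)\,I$.

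Suppose $\lambda_{\max}(K)>0$. Then $J$ meets at least two computers. Rows of $K$ that belong to one computer coincide, so a unit top eigenvector $y$ is constant on each computer. Hence $1\le y^*Oy\le\nu$.

If $\alpha+r\cos t\ge0$, we get $\lambda_{\max}(K)\le rk_\omega(t)-\alpha\le\kappa$ by Lemma 4.

Otherwise $\cos t<0$ and
$$0<-(\alpha+r\cos t)\le\sin t\,(B|\cos t|-\alpha\sin t)\le B^2/(4\alpha).$$
In particular $|\tan t|<B/\alpha$. This gives $t(\pi-t)\le t|\tan t|<\pi^2/8$, so $t>5\pi/6$. It also gives $r\sin t\le\sqrt{\alpha^2+B^2}\,\sin t<B$. Therefore
$$\lambda_{\max}(K)\le B\cot\frac t\omega+\frac{\nu B^2}{4\alpha}\le\frac3{5\pi}\cot\frac{5\pi}{6\omega}+\frac{9\nu}{400}.$$
For $\omega=3$ this is less than $0.206$, while $\kappa=\frac2{3\pi}>0.212$. For $\omega\ge4$ it is less than $0.096\,\omega$, while $\kappa\ge\frac{3\sqrt3}{16\pi}\omega>0.1\,\omega$. ∎

We can now prove the main inequality.

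**Theorem 6.** *Let $\mathcal Q(z)=\frac12H+\mathcal E(z)-\lambda z\mathcal H(z)-\lambda\omega(1-z)I$. Every finitely supported sequence $(h_k)_{k\le0}$ in $\mathbf R^N$ satisfies*
$$\sum_{k\le0}\langle h_k,(\mathcal Qh)_k\rangle\le(\kappa C+\omega)\sum_{k\le0}\|h_k\|^2 .$$

*Proof.* Extend $h$ by zeros. By Parseval's identity, it suffices to bound the Hermitian part $\operatorname{Re}\mathcal Q(z)$ at $z=e^{-\mathrm i\theta}$. By conjugation and continuity, we may take $0<\theta\le\pi$.

Put $t=C\theta/2$ and $B=\cot(\theta/2)/(2C)\in[0,1/(2t)]$. Then $\lambda+\frac1{1-z}=C(\alpha-\mathrm iB)$. Since $\mathcal E=\frac z{1-z}(H-\mathcal H)$ and $\operatorname{Re}\frac z{1-z}=-\frac12$,
$$\operatorname{Re}\mathcal Q=-\operatorname{Re}\Big[\Big(\lambda+\frac1{1-z}\Big)z\mathcal H\Big]-\lambda\omega(1-\cos\theta)I .$$
In (4), $\Pi$ is unitary and $z^C=e^{-2\mathrm it}$. With $w$ as in Lemma 5, we obtain
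$$\Pi^{-1}(\operatorname{Re}\mathcal Q)\Pi=C(wL+\bar wL^T)+(\tfrac12-\lambda\cos\theta)D-\lambda\omega(1-\cos\theta)I .$$
As $D\preceq\omega I$, the last two terms sum to at most $(\frac12-\lambda)D\preceq\omega I-\alpha CD$. Apply Lemma 5. ∎

## 5 Iteration complexity

The terms $\frac12H+\mathcal E$ in $\mathcal Q$ come from the change in $F$. The terms with $\lambda$ come from the change in the *predicted progress*
$$W_k:=\max_h\Big\{\Omega(x_k)-\Omega(x_k+h)-\langle v_k,h\rangle-\tfrac\beta2\|h\|^2\Big\}.$$
The maximum is attained at $h_k$. Strong concavity gives $W_k\ge\frac\beta2\|h_k\|^2$, and this also holds block by block.

**Lemma 7.** *For $k\ge1$, $\ W_k\le W_{k-1}-\langle h_k,v_k-v_{k-1}\rangle-\frac\beta2\|h_k-h_{k-1}\|^2$.*

*Proof.* We argue for one block and drop its index. If the block is not in $Z_{k-1}$, then $x_k=x_{k-1}$. Evaluate the function defining $W_{k-1}$ at $h_k$ and use strong concavity.

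If the block is in $Z_{k-1}$, then $-v_{k-1}-\beta h_{k-1}\in\partial\Omega(x_k)$. Hence
$$W_k\le-\langle h_k,v_k-v_{k-1}\rangle+\tfrac\beta2\|h_{k-1}\|^2-\tfrac\beta2\|h_k-h_{k-1}\|^2 ,$$
and $\frac\beta2\|h_{k-1}\|^2\le W_{k-1}$. ∎

**Theorem 8.** *Let $\beta>\beta_0$, $\eta=1-\beta_0/\beta$, $\Delta_k=\mathbf E[F(x_k)-F^*]$ and $0<\epsilon<\Delta_0$.*

*(a) If $\operatorname{dist}(x,X^*)\le R$ on $\operatorname{dom}\Omega$, then $\Delta_k\le\epsilon$ for all $k$ beyond*
$$O\Big(\frac1\eta\Big[\frac{\beta R^2}{p\,\epsilon}+\Big(\frac1p+C\Big)\log\frac{2C\Delta_0}\epsilon\Big]\Big).$$

*(b) If $F(x)-F^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ for all $x$, with $\mu>0$, then $\Delta_k\le\epsilon$ for all $k$ beyond*
$$O\Big(\frac1\eta\Big(\frac\beta{p\mu}+\frac1p+C\Big)\log\frac{2C\Delta_0}\epsilon\Big).$$

Part (a) applies to the SVM dual. It applies to sparse least squares after adding a box that contains the solutions. Part (b) covers strongly convex $F$.

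*Proof.* **Two recursions.** Let $m_k=\mathbf EW_k$. Expanding $f$, and using the separability of $\Omega$, (3) and Lemma 3, we get
$$\Delta_{k+1}\le\Delta_k-pm_k-\tfrac p2(\beta-1)a_k+p^2\mathbf E\langle h_k,\tfrac12Hh_k+(\mathcal Eh)_k\rangle .\tag{6}$$
By Lemma 3(i) and Young's inequality,
$$-\mathbf E\langle h_k,(\mathcal He)_{k-1}\rangle=-\mathbf E\langle h_k-h_{k-1},(\mathcal He)_{k-1}\rangle\le\frac{\beta-p\omega}2\mathbf E\|h_k-h_{k-1}\|^2+\frac{\mathbf E\|(\mathcal He)_{k-1}\|^2}{2(\beta-p\omega)} .$$
Insert this in Lemma 7, and put $u_k=m_k-\frac{p\omega}2a_k\in[0,m_k]$. The identity $\|h_k-h_{k-1}\|^2=2\langle h_k,h_k-h_{k-1}\rangle-\|h_k\|^2+\|h_{k-1}\|^2$ gives
$$u_k\le u_{k-1}-p\,\mathbf E\langle h_k,(\mathcal Hh)_{k-1}+\omega(h_k-h_{k-1})\rangle+\frac{\mathbf E\|(\mathcal He)_{k-1}\|^2}{2(\beta-p\omega)} .\tag{7}$$
This also holds for $k=0$ if we define $u_{-1}=m_0+\frac{p\omega}2a_0\le2m_0$.

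**Updates in transit.** Let $\ell_k(h)=(\kappa C+\omega)\|h_k\|^2-\langle h_k,(\mathcal Qh)_k\rangle$. It depends only on $h_{k-C+1},\dots,h_k$. Let $S_k$ be the infimum of $\sum_{l<k}\ell_l(h')$ over finitely supported sequences $(h'_l)_{l<k}$ whose last $C$ terms are $h_{k-C},\dots,h_{k-1}$.

Theorem 6 gives $S_k\ge0$, and hence $S_0=0$. Appending $h_k$ to such a sequence shows that $S_{k+1}\le S_k+\ell_k(h)$. Taking all earlier terms zero, and using $\|\mathcal Q(z)\|\le5\omega C$ for $|z|=1$ (Lemma 1), gives $\mathbf ES_k\le6\omega CA_k$.

For the noise, let $Y_k=\sum_{l<k}\sum_{d\ge k-1-l}\mathbf E\|H_de_l\|^2$. The $e_l$ are uncorrelated, so Lemma 3(ii) gives
$$0\le Y_k\le p\omega A_k,\qquad Y_{k+1}\le Y_k-\mathbf E\|(\mathcal He)_{k-1}\|^2+p\omega a_k .$$

**Descent.** Define
$$V_k=\Delta_k+\lambda pu_{k-1}+p^2\mathbf ES_k+\tfrac4\omega Y_k\ \ge\ \Delta_k .$$
By (2) and (5), $\frac{\lambda p}{2(\beta-p\omega)}\le\frac\alpha{2\kappa}\le\frac4\omega$. Add (6), (7) and the recursions for $S$ and $Y$, with the weights in $V_k$. The terms with $\mathcal Q$ cancel, leaving
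$$V_{k+1}\le V_k-pm_k-p(\tfrac\beta2-\beta_0)a_k\le V_k-\eta pm_k .\tag{8}$$
The last step uses $\frac\beta2-\beta_0\ge-(1-\eta)\frac\beta2$ and $\frac\beta2a_k\le m_k$.

Since $v_0=\nabla f(x_0)$ and $\beta\ge p\omega$, we have $F(x_0+ph_0)\le F(x_0)-pW_0$. Thus $pm_0\le\Delta_0$, and $V_0\le(1+2\lambda)\Delta_0\le2C\Delta_0$.

**Rate.** For $k\ge C$, let $M_k=m_k+m_{k-1}+\frac1C\sum_{l=1}^Cm_{k-l}$. We have $\beta A_k\le2CM_k$, $p\omega C\le15\beta$ and $\beta\ge1$. It follows that $V_k\le\Delta_k+O(pC)M_k$ and, by Lemma 3(iii), that $\mathbf E\|r_k\|^2=O(\beta)M_k$.

Let $x^*$ be the solution nearest to $x_k$, and let $\vartheta\in(0,1]$. Taking $h=\vartheta(x^*-x_k)$ in the definition of $W_k$, and using convexity and Young's inequality, gives
$$W_k\ge\vartheta(F(x_k)-F^*)-\tfrac1{2\beta}\|r_k\|^2-\beta\vartheta^2\|x_k-x^*\|^2 .$$
Therefore
$$V_k\le O(\vartheta^{-1}+pC)M_k+\beta\vartheta\,\mathbf E\operatorname{dist}^2(x_k,X^*).\tag{9}$$

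Suppose $V_K\le2y$ for some $y>0$. Choose $\vartheta=\min\{1,y/(2\beta R^2)\}$ in case (a), and $\vartheta=\min\{1,\mu/(4\beta)\}$ in case (b). While $V_k>y$, the last term of (9) is at most $V_k/2$, so $y\le O(\vartheta^{-1}+pC)M_k$. On the other hand, (8) gives
$$\sum_{k\ge K+C}M_k\le3\sum_{k\ge K}m_k\le\frac{6y}{\eta p}.$$
So the nonincreasing sequence $V_k$ falls to $y$ within $O(\eta^{-1}(\frac1{p\vartheta}+C))$ iterations. Sum over the levels $y=2^j\epsilon<2C\Delta_0$, $j\ge0$. ∎

## 6 Stability and divergence

### 6.1 An exact criterion

Let $\Omega=0$. Then $\mathbf E[x_{k+1}-x_k]=-\frac p\beta\mathbf Ev_k$, and (3) gives
$$\sum_{k\ge0}\mathbf E[x_{k+1}-x_k]\,z^k=-\big[\tfrac\beta p(1-z)I+z\mathcal H(z)\big]^{-1}\nabla f(x_0).$$
By (4), the matrix in brackets has the same determinant as
$$M(z)=\tfrac\beta p(1-z)I+zD+L+z^CL^T .$$
Call $(H,\beta)$ *stable* if $\det M$ has no zero with $|z|\le1$, and *unstable* if it has a zero with $|z|<1$.

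In the stable case, $\mathbf Ex_k$ converges linearly to the solution. In the unstable case with $H\succ0$, the series has a pole in the open unit disc for some $x_0$. Then $\mathbf EF(x_k)\ge F(\mathbf Ex_k)$ is unbounded.

Replacing $H$ by $(1-\varepsilon)H+\varepsilon I$ preserves our assumption, and it preserves instability when $\varepsilon>0$ is small. So every unstable pair yields a strongly convex problem on which ASL diverges with the same $\beta$.

**Theorem 9.** *Suppose $D=\sigma I$ and $\beta>p\sigma/2>0$. Let $\varphi(z)=\frac\beta p(1-z)+\sigma z$, and let $\mathcal Z$ consist of the $C$ points of the unit circle at which $\varphi(z)=z^C\overline{\varphi(z)}$. Then $(H,\beta)$ is stable if and only if*
$$X(z):=I+L/\varphi(z)+L^T/\overline{\varphi(z)}\succ0\qquad\text{for all }z\in\mathcal Z .$$
*If one of these matrices has a negative eigenvalue, then $(H,\beta)$ is unstable.*

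Equivalently, the numerical range of $L$ must lie in $C$ explicit half-planes.

*Proof.* Put $\rho=1-p\sigma/\beta\in(-1,1)$ and
$$\Lambda(z)=\frac{z^C\varphi(1/z)}{\varphi(z)}=z^{C-1}\frac{z-\rho}{1-\rho z}.$$
This is a Blaschke product of degree $C$, so $z\Lambda'/\Lambda>0$ on the circle and $\mathcal Z=\{\Lambda=1\}$ has $C$ points. On $\mathcal Z$ we have $M/\varphi=X$. On the whole circle, $z^{-C/2}(L+z^CL^T)$ is Hermitian.

Suppose $X\succ0$ on $\mathcal Z$, and let $M_u=\varphi I+u(L+z^CL^T)$ for $u\in[0,1]$. If $M_u(z)$ is singular and $|z|=1$, then $z^{-C/2}\varphi(z)$ is real, so $z\in\mathcal Z$. But there $M_u/\varphi=(1-u)I+uX\succ0$. Hence no zero of $\det M_u$ meets the circle. There are none in the disc at $u=0$, so there are none at $u=1$.

Conversely, suppose $\det M$ has no zero in the open disc. Then $\Theta=I-(1-\Lambda)\varphi M^{-1}$ is rational and analytic there. On the circle, wherever $M$ is invertible, $\Theta=z^CM^*M^{-1}$. This is unitary because $M$ is normal. So $\Theta$ has no poles on the circle, and $\|\Theta\|\le1$ in the disc by the maximum principle. Expanding $\|\Theta My\|^2\le\|My\|^2$ gives
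$$\operatorname{Re}\big[\,\overline{(1-\Lambda)}\;y^*(M/\varphi)y\,\big]\ge0\qquad\text{for all }y\text{ and }|z|<1.$$
Take $z=uz_0$ with $z_0\in\mathcal Z$, divide by $1-u$, and let $u\uparrow1$. Since $z_0\Lambda'(z_0)>0$, we obtain $X(z_0)\succeq0$. This proves the last claim. In the stable case $X(z_0)$ is also invertible, and hence positive definite. ∎

### 6.2 The threshold is sharp

The last proof uses only the form of $M$. We apply it with $D=\sigma I_q$ and $L=\chi T_q$, where $\chi>0$. For $\frac{\pi C}{2(C-1)}<t<\pi$, put $z=e^{-2\mathrm it/C}$ and
$$\beta(t)=p\sigma\Big(1+\frac{\sin t}{2\sin(t/C)\,|\cos(t-t/C)|}\Big).\tag{10}$$
Substitution gives $\varphi(z)=-\sigma e^{-\mathrm it}\cos(t/C)/|\cos(t-t/C)|$, so $z\in\mathcal Z$. By Lemma 2 and Theorem 9, $\beta(t)$ is unstable whenever
$$\chi\,k_q(t)\,|\cos(t-t/C)|>\sigma\cos(t/C).\tag{11}$$

In the examples below, the blocks are single coordinates.

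**Theorem 10.** *Let $\omega\le C$ and $\frac1\omega+\frac1C<\frac12$. Let $J$ consist of $\omega$ coordinates on distinct computers, and let $f(x)=\frac12(\sum_{i\in J}x^{(i)})^2+\frac12\sum_{i\notin J}(x^{(i)})^2$. Then every $\beta\in(p,\beta_1)$ is unstable, where*
$$\beta_1=\frac p2\Big(1+\cot\frac{t_1}\omega\cot\frac{t_1}C\Big),\qquad t_1=\frac{\pi/2}{1-1/\omega-1/C}.$$

*Proof.* On $J$ we have $\sigma=\chi=1$ and $q=\omega$. The identity $\sin(t-x)\cos(t-y)+\sin x\cos y=\sin t\cos(t-x-y)$ turns (11) into $\cos(t-t/\omega-t/C)<0$. This holds for $t\in(t_1,\pi)$. The function (10) is continuous, equals $\beta_1$ at $t_1$, and tends to $p$ as $t\to\pi$. ∎

Fix $n,C,\tau,\omega$. Let $\beta^*$ be the least $\beta'\ge0$ such that every $\beta>\beta'$ gives $\mathbf EF(x_k)\to F^*$, for all problems satisfying our assumption with $H\succ0$ and for all $x_0$.

**Theorem 11.** *For all $C\ge2$ and $3\le\omega\le n$,*
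$$\kappa pC-3p\omega\ \le\ \beta^*\ \le\ \kappa pC+p\omega+\tfrac92 .$$

*Proof.* The upper bound follows from Theorem 8(b). By (5), the lower bound is negative for $C\le14$, so let $C\ge15$.

*Case $\omega\le C$.* Put $G(y)=\frac y2\cot\frac1{\omega y}$, $y_0=\frac{2\nu}{\pi\omega}$ and $y_1=1/t_1=y_0-\frac2{\pi C}$. Then $G(y_0)=\kappa$. On $[y_1,y_0]$, the number $x=1/(\omega y)$ lies in $[\frac\pi{2\omega},\frac\pi3]$, so
$$G'(y)=\tfrac12(\cot x+x/\sin^2x)\le\frac5{4x}\le\omega.$$
Hence $G(y_1)\ge\kappa-\omega/C$. Using $\cot(t_1/C)\ge C/t_1-t_1/C$ and $\cot(t_1/\omega)\le\omega/t_1$, Theorem 10 gives
$$\beta^*/p\ge\beta_1/p\ge CG(y_1)+\tfrac12(1-\omega/C)\ge\kappa C-\omega .$$

*Case $\omega>C$.* Take
$$H=\binom{n-1}{\omega-1}^{-1}\sum_{|J|=\omega}\mathbf 1_J\mathbf 1_J^T=\frac{n-\omega}{n-1}I+\frac\nu{n-1}\mathbf 1\mathbf 1^T .$$
The vectors that are constant on each computer form an invariant subspace of $M(z)$. On it, $q=C$, $\chi=s\nu/(n-1)\ge\nu/C$, and $\sigma/\chi=1+\frac{n-\omega}{s\nu}\in[1,2]$. With $\theta=2t/C$, condition (11) reads
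$$-\sin((C-1)\theta)/\sin\theta>\sigma/\chi.$$
The left side is $0$ at $\theta=\pi/(C-1)$. At $\theta_1=\pi/(C-4)$ it equals $3-4\sin^2\theta_1>2$.

Let $\theta$ be the last point between these two at which equality holds. Slightly larger values are unstable, so $\beta^*\ge\beta(t)$. At this point $\pi/2<t-\theta/2<t\le\pi/2+2\theta_1$. Equality in (11) turns (10) into
$$\frac{\beta(t)}p=\sigma+\frac{\chi\sin(t-\theta/2)\sin t}{\sin(\theta/2)\sin\theta}\ge\frac{2\chi\cos^2(2\theta_1)}{\theta_1^2}\ge\frac{2\nu}{\pi^2}\cdot\frac{(C-4)^2-4\pi^2}C .$$
By (5), this is at least $\kappa(C-10)\ge\kappa C-3\omega$. ∎

## 7 The cost of the ring

**Comparison with the synchronous method.** Since $\beta_{\rm sync}\ge1+p\omega/2$, Theorem 11 gives
$$\Big|\beta^*-\kappa\frac{C^2\tau}n\Big|\le6\beta_{\rm sync}.$$
When $\xi=\omega/C$ and $C$ and $p\omega$ are large, safe steps on the ring are shorter by a factor of about $2C/\pi^2$. Table 1 shows the bounds for $f(x)=\frac12(\sum_ix^{(i)})^2$.

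**Table 1.** Step-length parameters for $n=\omega=C$ and $\tau=1$.

| $C$ | $\beta_{\rm sync}$ | $\beta_1$ (unstable on $(1,\beta_1)$) | $\beta_0$ (safe above) |
|---:|---:|---:|---:|
| 9 | 9 | 10.1 | 26.3 |
| 64 | 64 | 779.1 | 872.6 |
| 512 | 512 | 52,707 | 53,431 |

**A gap in the set of convergent parameters.** Take $n=\omega=C=9$ and $H=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon I$, with $\varepsilon>0$ small. The method is then deterministic. It diverges for $\beta=\beta_{\rm sync}=9$ and converges for all $\beta\ge27$.

It also converges for $\beta=1$, because then $\varphi\equiv1$ and $X(z)=H\succ0$ in Theorem 9. At this value each computer overwrites its previous coordinate, and the ring splits into $C$ independent Gauss–Seidel runs. Shorter steps couple these runs, and the coupling can make them unstable.

**Speed-up.** With $\beta=2\beta_0$, the leading factor in Theorem 8 is
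$$\frac\beta p=\frac{9n}{C\tau}+2\omega+2\kappa C .$$
For fixed $\tau$, it is smallest when $C$ is of order $\sqrt{n/(\omega\tau)}$, and it grows linearly in $C$ afterwards. The dependence on $\beta/p$ is real. If $\Omega=0$ and $H$ has an eigenvector with eigenvalue $\mu$ supported on an uncoupled computer, the expected error along it is multiplied by exactly $1-p\mu/\beta$ in each iteration.

**The torus.** Suppose that groups of $r$ computers share their updates in every iteration, and that the $C/r\ge2$ groups run ASL. This is the lock-step form of the torus protocol in [1]. Our proofs use only three properties of the sampling: independence across nodes and iterations, inclusion probability $p$, and $\Sigma\preceq pI$. Theorems 8 and 11 therefore hold with $C/r$ in place of $C$. A width of order $1+\min\{C,\omega pC\}$ restores the synchronous order of $\beta$.

## 8 Conclusions

On the ring, the safe step-length parameter is $\kappa C^2\tau/n$, up to a term of the order of its synchronous value. The worst case is already attained by least squares, and neither sampling nor a nonsmooth regularizer changes the constant. We have not determined whether the same constant holds for non-quadratic partially separable functions.
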